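# Change point or smooth trend? Sharp detection limits for two-community dynamic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The communities of a dynamic network can change abruptly or drift gradually, and both can happen in one series. We ask how large an abrupt change must be before it can be told from drift. We consider $T$ sparse networks on $n$ nodes, with two nearly balanced communities, known connectivity and mean degree $d$. A smooth trend moves at most $v$ nodes per step. Write $N=v/d=n^{\alpha+o(1)}$. Under growth conditions on $T$, $v$ and $d$, we find the smallest detectable jump together with its exact constant. It has order $N\log n$ when $0<\alpha<1/2$, and order $\sqrt N(n\log n)^{1/4}$ when $1/2<\alpha<1$. In the second case it is polynomially smaller than the minimax error for estimating the communities. Both limits are attained in polynomial time. If nodes cannot return quickly to their previous community, the limit becomes $\max(v,N^{2/3})$ up to logarithmic factors.

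## 1 Introduction

Networks recorded at successive ages are used to study how the organization of a system develops. Brain regions or genes may leave one community and join another. It matters whether they do so a few at a time or all together, since only the second pattern points to a particular event.

Liu [2018] proposed a framework that treats change points and smooth trends as different kinds of change, and reported both in the same series of gene co-expression networks. However, the change point tests in that framework take identically distributed networks as their null hypothesis. A smooth trend already violates this hypothesis. The consistency theorems likewise assume that the model is constant between change points, so that any fixed change is found once the series is long enough.

We determine how far such guarantees can be extended when a trend is present. The difficulty is that one sparse network says little about the communities, while pooling many networks mixes the jump with the trend. With mean degree $d$, it takes about $1/d$ networks to see one edge per node. If $v$ nodes can move per step, then $N=v/d$ nodes can move in that time.

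We study two nearly balanced communities with known connectivity. We assume $v\ge\log^2n$, $d=o(\log n)$, $vd\le\sqrt n$ and $Td\ge\log^3n$, with $T$ at most polynomial in $n$. For $N=n^{\alpha+o(1)}$, the smallest detectable jump is as follows.

1. **Fast trend, $1/2<\alpha<1$.** The limit has order $\sqrt N(n\log n)^{1/4}$, with an explicit constant. Estimating the communities costs order $N$ errors, which is much larger.
2. **Slow trend, $0<\alpha<1/2$.** The limit has order $N\log n$, again with an explicit constant.
3. **Trend without quick returns, $0<\alpha<1$.** If no node moves twice within $\log^3n/d$ steps, the limit is $\max(v,N^{2/3})$ up to logarithmic factors.

None of these limits decreases with $T$, so a longer series does not reveal a smaller jump. The first two results also answer, in this model, the question in Liu [2018] of how to choose a moving window. If $s^*$ is the detection limit, our optimal tests compare about $s^*/(2v)$ networks on each side of a candidate change point.

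Section 2 describes the model and a preliminary estimate of the communities. Section 3 discusses related works, defines the tests and states the theorems. Section 4 lists open questions. All proofs are in the appendices.

## 2 Background information

### 2.1 Stochastic block model with a smooth trend

Let $n$ be even, and let $g_t\in\{-1,1\}^n$ be the membership at time $t=1,\dots,T$. We observe symmetric adjacency matrices $A_1,\dots,A_T$ with zero diagonal. The entries above the diagonal are independent across pairs and times, with

$$P([A_t]_{ij}=1)=\frac dn\bigl(1+\theta g_t(i)g_t(j)\bigr). \tag{1}$$

Both $d$ and $\theta$ are known. Throughout, memberships are nearly balanced: $|\sum_i g_t(i)|\le n/\log n$.

The distance between two memberships is $D(g,g')=(n-|\langle g,g'\rangle|)/2$. This is the Hamming distance up to exchanging the two labels. We choose the signs of the $g_t$ so that $D(g_t,g_{t+1})$ is the ordinary Hamming distance. Node $i$ *switches at step $t$* if $g_t(i)\ne g_{t+1}(i)$. A *smooth trend* has at most $v$ switches per step, where $v$ is a known integer. This is the smoothness condition of Pensky [2019] and Pensky and Zhang [2019].

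**Assumption 1.** *The numbers $\theta,\alpha\in(0,1)$ are fixed. As $n\to\infty$,*

$$N:=v/d=n^{\alpha+o(1)},\qquad v\ge\log^2n,\qquad d=o(\log n),\qquad vd\le\sqrt n,\qquad \frac{\log^3n}{d}\le T\le n^{O(1)}.$$

The upper bounds on $d$ and $vd$ keep a single network weak enough that many networks must be pooled. When $\alpha<1/2$ they allow constant degree. When $\alpha>1/2$ they force $d\to0$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every fixed $C$. All bounds are uniform over the memberships under consideration.

### 2.2 Community detection under a smooth trend

Our tests start from spectral clustering followed by a vote, a standard combination (Lei and Rinaldo [2015], Gao et al. [2017]). Let $W=\lceil\log^2n/d\rceil$ and take $2W$ consecutive networks. Subtract $d/n$ from every off-diagonal entry. Let $H_1$ and $H_2$ be the sums of the first and last $W$ resulting matrices. Let $x^0$ be the sign vector of the top eigenvector of $H_1$. We call $x=\operatorname{sign}(H_2x^0)$ the *reference* computed from these networks. Ties are broken arbitrarily.

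**Lemma 2.1.** *Suppose Assumption 1 holds.*

*(a) If the $2W$ networks follow a smooth trend, then w.o.p. the reference is correct, up to one global sign, at every node that does not switch during these networks.*

*(b) If $d\le1$, every estimator of $g_{\lfloor T/2\rfloor}$ has expected error at least $c_0N$ in the distance $D$ for some smooth trend. Here $c_0>0$ depends only on $\theta$.*

## 3 Change point detection under a smooth trend

### 3.1 Related works

Bhattacharjee et al. [2020] estimate a change point in a dynamic block model. Wang et al. [2021] and Bhattacharyya et al. [2020] give minimax results for sparse networks, and Fan et al. [2025] treat changes with sparse and low-rank structure. These works assume a constant model between change points.

The closest testing results concern two samples. Gangrade et al. [2018] show that a sufficiently large constant signal-to-noise ratio detects $n^{1/2+c}$ changed labels, whereas $n^{1/2-c}$ changed labels require a logarithmic one. Gao and Ma [2022] find the sharp boundary for a Gaussian mixture analogue. In both works the labels are fixed within each sample. In our model, pooling enough networks to reach a constant signal-to-noise ratio already lets order $N$ labels drift.

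Smooth trends have mainly been studied for estimation (Pensky [2019], Pensky and Zhang [2019], Keriven and Vaiter [2022], Lin and Lei [2024]). An estimation bound gives a test by comparing estimates before and after a candidate time. By Lemma 2.1(b), this argument cannot go below order $N$ when $d\le1$. We know of no earlier minimax result for separating a membership jump from a smooth trend.

For scalar series, jumps on a smooth background are studied by Müller [1992] and Bibinger et al. [2017]. We borrow two further ideas from scalar problems. Hiding an alternative in one of many blocks and truncating the likelihood ratio is as in Dümbgen and Spokoiny [2001]. The constant for slow trends comes from a sparse mixture boundary of the kind in Donoho and Jin [2004] and Arias-Castro and Wang [2015]. Our contribution is to identify the hardest trends and jumps, and to give tests that match them over all trends.

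### 3.2 Problem setting

We test

$$H_{smooth}:\quad D(g_t,g_{t+1})\le v\ \text{ for all }t$$

against

$$H_{jump}(s):\quad D(g_\tau,g_{\tau+1})\ge s\ \text{ for some }\tau\in[T/4,3T/4],\qquad D(g_t,g_{t+1})\le v\ \text{ for }t\ne\tau.$$

The risk of a test is its largest type I error plus its largest type II error. Let $\mathcal R(s)$ be the smallest risk of any test. Thus $\mathcal R(s)\to1$ means that no test does asymptotically better than guessing. Fix $\epsilon\in(0,1)$.

Every test below includes a *coarse check*. For each integer $c\in[T/4,3T/4]$, compute references $x$ and $x'$ from $(c-2W,c]$ and $(c,c+2W]$. Reject if $D(x,x')>4Wv$. By Lemma 2.1(a), w.o.p. this check does not reject under $H_{smooth}$, and it detects any jump larger than $8Wv\sim8N\log^2n$.

For smaller jumps we use node scores. Given a reference $x$, let $V_\pm=\{i:x_i=\pm1\}$ and

$$R_t(i)=\frac1{d\theta}\sum_{j\ne i}(x_ix_j-\theta)\Bigl([A_t]_{ij}-\frac dn\Bigr).$$

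Write $\eta_t(i)=x_ig_t(i)$ and $m_t^\pm=n^{-1}\sum_{j\in V_\pm}\eta_t(j)$. For fixed $x$ and $i\in V_\pm$, model (1) gives

$$\mathbb ER_t(i)=\eta_t(i)M_t^\pm+O(1/n),\qquad M_t^\pm=(1\mp\theta)m_t^++(1\pm\theta)m_t^-. \tag{2}$$

### 3.3 Cross distance test

This test estimates the distance between earlier and later memberships without deciding which nodes moved. Given a window size $w$, let $h=\lceil w/\log n\rceil$ and

$$K(a,b)\propto(w-a-b)_+,\qquad 0\le a,b<w,\qquad \sum_{a,b}K(a,b)=1. \tag{3}$$

The candidates are the multiples $c$ of $h$ for which $[c,c+h)$ meets $[T/4,3T/4]$. The left times are $c-a$ and the right times are $c+h+b$. The reference is computed from the $2W$ networks just before the left times.

We first estimate the factors in (2). Put

$$\hat m_{left}^\pm=\Bigl[\frac1{nd\theta}\sum_{a,b}K(a,b)\sum_{i,j\in V_\pm,\ i\ne j}\Bigl([A_{c-a}]_{ij}-\frac dn\Bigr)\Bigr]_+^{1/2}.$$

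Define $\hat m_{right}^\pm$ in the same way from $A_{c+h+b}$. Substituting these in (2) gives $\hat M_{left}^\pm$ and $\hat M_{right}^\pm$. The test statistic is

$$\hat D_c=\frac n2-\frac12\sum_\pm\frac{U^\pm}{\hat M_{left}^\pm\hat M_{right}^\pm},\qquad U^\pm=\sum_{a,b}K(a,b)\sum_{i\in V_\pm}R_{c-a}(i)R_{c+h+b}(i).$$

We reject if, for some candidate, $\hat D_c>(3/2+\epsilon)vw$ or a denominator is zero.

### 3.4 Screening test

This test selects nodes that appear to disagree with the reference, and then checks whether they moved together. It has parameters $r>0$ and $u\in[0,1]$. Let

$$\kappa=\frac{1+\theta}{1-\theta},\quad k_1=\frac{1-\theta}2\kappa^{-u},\quad k_2=\frac{1+\theta}2\kappa^u,\quad \ell=\Bigl\lceil\frac{r\log n}d\Bigr\rceil,\quad h=\Bigl\lceil\frac\ell{\log n}\Bigr\rceil.$$

For each integer $c\in[T/4,3T/4]$, the *inner window* is $(c-h,c+h]$. The two *screening windows* are the $\ell$ networks just before it and the $\ell$ networks just after it. The reference is computed from the $2W$ networks preceding all three windows.

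A node is *flagged* in a screening window if it has at most $k_1\ell d$ edges to its own reference class there, and at least $k_2\ell d$ edges to the other class. The two classes and two windows give four flagged groups $G$. For each we compute

$$F_c(G)=\frac1h\sum_{i\in G}\Bigl(\sum_{t=c-h+1}^cR_t(i)-\sum_{t=c+1}^{c+h}R_t(i)\Bigr). \tag{4}$$

We reject if $|F_c(G)|>\epsilon v\ell\pi_\pm/8$ for some $c$ and some group $G\subset V_\pm$, where

$$\pi_\pm=P\Bigl(\mathrm{Bin}\bigl(\ell(|V_\pm|-1),\tfrac{d(1-\theta)}n\bigr)\le k_1\ell d\Bigr)\,P\Bigl(\mathrm{Bin}\bigl(\ell|V_\mp|,\tfrac{d(1+\theta)}n\bigr)\ge k_2\ell d\Bigr).$$

Both tests run in polynomial time.

### 3.5 Theoretical results

#### 3.5.1 Fast trend

**Theorem 3.1.** *Suppose Assumption 1 holds with $1/2<\alpha<1$. Let*

$$L=\log\frac{Td\sqrt N}{n^{1/4}},\qquad s^*=\frac{\sqrt{1-\theta^2}}\theta\,\sqrt N\,(24nL)^{1/4}.$$

*Then $\mathcal R((1-\epsilon)s^*)\to1$. The cross distance test with $w=\lceil s^*/(2v)\rceil$ has risk tending to zero against $H_{jump}((1+\epsilon)s^*)$.*

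Here $L\asymp\log n$. For example, if $v\asymp n^{1/2}$ and $d=n^{-1/4}$, a jump of $n^{5/8+o(1)}$ nodes is detectable, although the minimax estimation error is at least of order $n^{3/4}$.

The lower bound compares two histories. In the first, about $s/2$ nodes leave their communities gradually before $\tau$, and return in the same order after $\tau$. This is a smooth trend. In the second, the nodes that are away before $\tau$ and those that are away after $\tau$ are chosen independently. This gives a jump of about $s$ nodes. The two histories have exactly the same law on each side of $\tau$, so only the dependence between the sides can separate them.

Now take two times on opposite sides of $\tau$, at lag $k$. By the triangle inequality, the distance between their memberships under any jump exceeds that under any smooth trend by at least $s-2vk$. To first order, our pair of histories has a difference of exactly $(s-2vk)_+$ at every lag. This explains both the kernel (3) and the matching constants.

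#### 3.5.2 Slow trend

Define

$$\chi(u)=\frac{1-\theta}2\kappa^{-u}+\frac{1+\theta}2\kappa^u-1,\qquad r^*=\max_{0<u\le1}\frac{u-(1+u)\alpha}{\chi(u)}.$$

The function $\chi$ is convex, with $\chi(0)=0$ and $\chi'(0)>0$. For $0<\alpha<1/2$ the maximum is attained and positive.

**Theorem 3.2.** *Suppose Assumption 1 holds with $0<\alpha<1/2$, and let $s^*=2r^*N\log n$. Then $\mathcal R((1-\epsilon)s^*)\to1$. Take $r=(1+\epsilon/2)r^*$, and let $u$ minimize*

$$f(u)=(1+u)\alpha-u+r\chi(u)$$

*over $[0,1]$. The screening test with these parameters has risk tending to zero against $H_{jump}((1+\epsilon)s^*)$.*

A group of $n^{\alpha+o(1)}$ nodes can be away for almost $r^*\log n/d$ steps without being noticed. The trend can remove or restore $v$ nodes per step, so almost $r^*N\log n$ nodes can hide on each side of the jump. Any larger jump leaves some nodes away long enough to be screened.

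#### 3.5.3 Trend without quick returns

Both lower bounds use nodes that leave and soon return. Let $\mathcal R_0(s)$ be the minimax risk when, under both hypotheses, no node switches twice within $\log^3n/d$ steps.

**Theorem 3.3.** *Suppose Assumption 1 holds, and let $s_0=\max(v,N^{2/3})$. If $s=o(s_0)$, then $\mathcal R_0(s)\to1$. If $s\ge s_0\log^2n$, then $\mathcal R_0(s)\to0$, and this is achieved in polynomial time.*

In the example after Theorem 3.1, excluding quick returns lowers the limit from $n^{5/8+o(1)}$ to $n^{1/2+o(1)}$. The speed of a trend therefore does not by itself determine how large a jump it can hide.

## 4 Next steps

**Unknown connectivity.** The lower bounds remain valid when $d$ and $\theta$ are unknown, but our tests use their values and the value of $v$. We have not proved that the same constants can be attained adaptively.

**Other regimes.** The sharp limit at $\alpha=1/2$ and the logarithmic factor in Theorem 3.3 remain open. So do the cases of more than two communities and of dense networks with vanishing contrast.

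# Appendices

## A Tools

A *slot* $e$ is a time together with an unordered pair of nodes. Its edge indicator is $A_e$.

**Concentration.** Suppose a set of slots has at most $\mu$ expected edges, and $|\beta_e|\le\beta$. Bernstein's inequality gives, w.o.p.,

$$\Bigl|\sum_e\beta_e(A_e-\mathbb EA_e)\Bigr|\le\beta(\sqrt\mu\log n+\log^2n). \tag{5}$$

Next let $Y_i$ be a bounded function of the slots containing node $i$. Each slot enters at most two of these functions. The inequality of Finner [1992] therefore gives $\mathbb Ee^{y\sum_iY_i}\le\prod_i(\mathbb Ee^{2yY_i})^{1/2}$ for all real $y$. Expanding at $y=0$ yields

$$\operatorname{Var}\Bigl(\sum_iY_i\Bigr)\le2\sum_i\operatorname{Var}(Y_i). \tag{6}$$

It also shows that the Chernoff bounds for independent variables hold with their exponents halved. In particular, if $0\le Y_i\le1$ and $\sum_i\mathbb EY_i\le\mu$, then w.o.p.

$$\Bigl|\sum_i(Y_i-\mathbb EY_i)\Bigr|\le\sqrt\mu\log n+\log^2n. \tag{7}$$

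**Thinning.** Let $2\le\omega\le n/d$. Declare each slot *eligible* independently with probability $\omega d/n$. Place an edge in an eligible slot with probability $(1+\theta g_t(i)g_t(j))/\omega$, and leave the other slots empty. This generates (1). Revealing the eligible slots can only help a test.

Two slots are adjacent if they share a node. Suppose the nodes have independent label histories. Given the eligible slots, the outcomes on different connected components are then independent.

Changing labels changes the probability of either outcome in an eligible slot by a factor of at most $\kappa$. Suppose two priors can be coupled to agree on a component $C$ of $k$ slots, except with probability $p$. Their outcome laws then satisfy

$$|P_{1,C}/P_{0,C}-1|\le p\kappa^k. \tag{8}$$

Within $m$ networks, a slot has fewer than $2nm$ neighbors. There are at most $4^{k-1}$ rooted plane trees on $k$ vertices. So the number of connected sets of $k$ slots containing a given slot is at most

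$$(8nm)^{k-1}. \tag{9}$$

**Conventions for lower bounds.** We construct two priors that satisfy the respective hypotheses with probability tending to one. The minimax risk is then at least $1-\mathrm{TV}-o(1)$, where TV is the total variation distance between the two data laws. Each construction starts from a fixed, exactly balanced $g$. A node is *away* when its label is $-g(i)$. Only $n^{\alpha+o(1)}$ nodes are away at once, w.o.p., so the balance condition holds.

**Conventions for upper bounds.** Let $J$ be the size of the jump, with $J=0$ under $H_{smooth}$. Because of the coarse check, we may assume $J\le8Wv=n^{\alpha+o(1)}$. Under the alternative we examine only the candidate that covers $\tau$.

We condition on the reference and on the conclusion of Lemma 2.1(a), with the global sign chosen accordingly. All but $n^{\alpha+o(1)}$ nodes are then *regular*, meaning that $\eta_t(i)=1$ at every time used for this candidate. Hence

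$$m_t^\pm=\tfrac12+O(1/\log n),\qquad M_t^\pm=1+O(1/\log n). \tag{10}$$

Suppose a group $G$ is determined by networks outside the inner window. Let $z_i\in[-2,2]$ be the mean of $\eta_t(i)$ over $(c-h,c]$ minus its mean over $(c,c+h]$. On the inner window, $M_t^\pm$ varies by $O((hv+J)/n)$. By (2) and (5), w.o.p.

$$F_c(G)=\sum_{i\in G}(1+o(1))z_i+O\Bigl(\frac{|G|(hv+J)}n+\sqrt{\frac{|G|}{hd}}\log n+\frac{\log^2n}{hd}\Bigr), \tag{11}$$

where the $o(1)$ is uniform in $i$.

## B Proofs

### Proof of Lemma 2.1

**Part 1: The reference.** Let $g$ be the membership at the first time. At most $2Wv=o(n)$ nodes switch, so $\|\mathbb EH_1-(Wd\theta/n)gg^\top\|=o(Wd)$ in operator norm. The matrix $H_1-\mathbb EH_1$ is a sum of independent centered symmetric matrices of norm at most one, with variance parameter at most $2Wd$. The matrix Bernstein inequality (Tropp [2012]) gives

$$P(\|H_1-\mathbb EH_1\|\ge y)\le2n\exp\{-y^2/(4Wd+2y/3)\}.$$

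Take $y=\log^{7/4}n=o(Wd)$. Then w.o.p. $H_1/(Wd\theta)$ is within $o(1)$ of $gg^\top/n$. Its top unit eigenvector is thus within $o(1)$ of $\pm g/\sqrt n$, and $x^0$ has $o(n)$ errors up to sign.

Condition on $x^0$ and fix that sign. If $i$ does not switch, $g(i)(H_2x^0)_i$ has mean $(1+o(1))Wd\theta$ and variance at most $2Wd$. By Bernstein's inequality it is positive w.o.p. This proves (a).

**Part 2: The estimation error.** Let $t_0=\lfloor T/2\rfloor$ and $\ell=\lceil1/d\rceil$. For each $a=1,\dots,\ell$, take $v$ new nodes. Each of them switches once, at either step $t_0-a$ or step $t_0-a+\ell$. Every combination of choices is a smooth trend, and $g_{t_0}$ records all $v\ell$ choices.

Changing one choice gives Kullback–Leibler divergence $O(\ell d)=O(1)$. So each choice has a testing error bounded away from zero, even when the others are known. Under independent uniform choices, the expected Hamming error is therefore at least a constant times $v\ell\ge N$. After aligning the sign of an estimator with the starting membership, its $D$ error is at least half its Hamming error, since $v\ell=o(n)$. This proves (b). □

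### Proof of Theorem 3.1

Let $\lambda=4d\theta^2/(1-\theta^2)$ and $w^*=s^*/(2v)$, so that

$$\frac{\lambda^2v^2(w^*)^4}{12n}=2L. \tag{12}$$

In both parts $w\asymp w^*$, and we write $\delta=wd$. Assumption 1 gives $w\to\infty$ and

$$\delta=n^{1/4-\alpha/2+o(1)},\qquad n\delta^2\ge\sqrt n,\qquad vw=n^{1/4+\alpha/2+o(1)},\qquad \log(T/w)\sim L\asymp\log n.$$

In particular, $\delta$ and $vw/n$ are polynomially small.

**Part 1: Lower bound.** Take $w=\lceil(1-\epsilon/2)w^*\rceil$ and $\rho=(1-\log^{-1/4}n)v/n$. In a block $(\tau-w,\tau+w]$, each node independently draws a pair $(X,Y)$ and is away during $(\tau-X,\tau+Y]$. We use two laws.

- Under $\nu_0$, the pair equals $(k,w+1-k)$ with probability $\rho$ for each $k=1,\dots,w$. Otherwise it equals $(0,0)$.
- Under $\nu_1$, the variables $X$ and $Y$ are independent, with the same marginals as under $\nu_0$.

Place $m\asymp T/w$ blocks in $[T/4,3T/4]$, separated by single networks. Outside the blocks the membership is $g$. The null prior uses $\nu_0$ independently in every block. The alternative prior replaces it by $\nu_1$ in one uniformly chosen block.

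At any step other than a block center, the number of switches is zero or $\mathrm{Bin}(n,\rho)$. This is at most $v$ w.o.p., because $v\ge\log^2n$. At a center, no node switches under $\nu_0$. Under $\nu_1$, a node switches there with probability $2w\rho(1-w\rho)$. The jump thus has size $(1-\epsilon/2+o(1))s^*$ w.o.p. So the priors satisfy the two hypotheses.

*Components in one block.* Reveal the eligible slots, with $\omega=\log n$. By (9), the expected number of eligible connected sets of $k$ slots is at most

$$n(16\omega\delta)^k. \tag{13}$$

Hence there is a constant $k_0$ such that, with probability tending to one, every component has at most $k_0$ slots.

For such a component $C$, let $P_{0,C}$ and $P_{1,C}$ be its outcome laws under $\nu_0$ and $\nu_1$. Let $Q_C$ be its law when no node is away. By (8), both $P_{0,C}/Q_C$ and $P_{1,C}/Q_C$ equal $1+O(w\rho)$. Therefore

$$\Delta_C:=P_{1,C}/P_{0,C}-1=O(w\rho).$$

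We bound $S=\sum_C\mathbb E_{P_{0,C}}\Delta_C^2$, which is a function of the eligible slots. Note that $n\delta^2(w\rho)^2\asymp L$.

A component lying on one side of $\tau$ has $\Delta_C=0$, since the marginals agree. By (13), components with $3$ to $k_0$ slots contribute $O(L\omega^3\delta)=o(1)$ in expectation. The expected number of components consisting of two slots on the same pair is $O(\omega^2\delta^2)=o(1)$.

The remaining components are *wedges*. A wedge has a slot $\{i,j\}$ at time $\tau+1-a$ and a slot $\{i,j'\}$ at time $\tau+b$, where $j\ne j'$ and $1\le a,b\le w$.

*The contribution of wedges.* Let $\xi_i,\xi_j$ indicate that the endpoints of the left slot are away. Relative to $Q_C$, the likelihood of its outcome is

$$1+\{\xi_j+\xi_i(1-2\xi_j)\}\phi,$$

where $1+\phi$ is the likelihood ratio when exactly one endpoint is away. Directly,

$$\mathbb E_{Q_C}\phi^2=(1+o(1))\frac{4\theta^2}{\omega(1+\theta g(i)g(j))}.$$

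Define $\phi'$ similarly for the right slot. The only moment that differs between the priors is the probability that $i$ is away at both times. The difference is

$$\Gamma(a,b)=\rho(w+2-a-b)_+-\rho^2(w+1-a)(w+1-b).$$

It follows that $(P_{0,C}-P_{1,C})/Q_C=(1+O(w\rho))\Gamma(a,b)\phi\phi'$. The wedge therefore contributes $1+o(1)$ times

$$\frac{16\theta^4\,\Gamma(a,b)^2}{\omega^2(1+\theta g(i)g(j))(1+\theta g(i)g(j'))}.$$

Let $S'$ be the sum of these weights over all eligible wedges, whether or not they are components. We have

$$\frac dn\sum_j\frac{4\theta^2}{1+\theta g(i)g(j)}=\lambda,\qquad \sum_{a,b}\Gamma(a,b)^2\sim\frac{\rho^2w^4}{12}.$$

Together with (12), these give

$$\mathbb ES'\sim\frac{n\lambda^2\rho^2w^4}{12}\sim2(1-\epsilon/2)^4L.$$

The eligibility of two wedges is independent unless they share a slot. So (13) gives $\operatorname{Var}S'=O((w\rho)^4n\omega^2\delta^2)=o(1)$. We conclude that $S\le(2+o(1))(1-\epsilon/2)^4L$ with probability tending to one.

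*The likelihood ratio.* For one block it is $\Lambda=\prod_C(1+\Delta_C)$. Condition on eligible slots satisfying the bounds above. Under $\nu_1$, $\log\Lambda$ is a sum of independent terms. Since $\mathbb E_{P_{0,C}}\Delta_C=0$ and $\Delta_C=o(1)$ uniformly, its mean is

$$\sum_C\mathbb E_{P_{0,C}}[(1+\Delta_C)\log(1+\Delta_C)]=(\tfrac12+o(1))S,$$

and its variance is at most $(1+o(1))S$. By Chebyshev's inequality, $\Lambda\le B:=e^{(1-\epsilon/2)L}$ with probability tending to one under $\nu_1$.

Let $\tilde\Lambda=\Lambda\mathbf 1\{\Lambda\le B\}$. Under $\nu_0$, we have $\mathbb E\tilde\Lambda\to1$ and $\mathbb E\tilde\Lambda^2\le B=o(m)$. Under the null prior, the full likelihood ratio is the average of $m$ independent copies of $\Lambda$. Its $L^1$ distance from one is at most

$$2(1-\mathbb E\tilde\Lambda)+\sqrt{B/m}\to0.$$

This proves the lower bound.

**Part 2: Upper bound.** Now $w=\lceil w^*\rceil$ and $h=o(w)$. Riemann sums give

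$$\max K=O(w^{-2}),\qquad \sum_{a,b}K(a,b)^2\sim3/w^2,\qquad \sum_{a,b}(a+b)K(a,b)\sim w/2.$$

Put $\sigma^2=12n/(\lambda w)^2\asymp n/\delta^2$. By (12), $vw\sim\sigma\sqrt{2L}$.

The target of $\hat D_c$ is $\bar D_c=\sum_{a,b}K(a,b)D(g_{c-a},g_{c+h+b})$. By the triangle inequality,

$$\bar D_c\le(\tfrac12+o(1))vw\ \text{ under }H_{smooth},\qquad \bar D_c\ge(\tfrac32+2\epsilon-o(1))vw\ \text{ if }c\le\tau<c+h. \tag{14}$$

*The bilinear noise.* Write $\tilde R=R-\mathbb ER$. For a fixed set $I$ of nodes, let

$$Z_b(i)=\mathbf 1\{i\in I\}\sum_aK(a,b)\tilde R_{c-a}(i),\qquad Q_I=\sum_{b,i}Z_b(i)\tilde R_{c+h+b}(i).$$

We claim that, for $0\le y\le\log n$ and every fixed $C$,

$$P(|Q_I|>2y\sigma)\le2e^{-(1-o(1))y^2/2}+O(n^{-C}). \tag{15}$$

By (5), w.o.p. every node has at most $3\log^2n$ edges at the left times. On this event $|Z_b(i)|=O(\log^2n/(w\delta))$.

Given the left networks, $Q_I$ is a centered linear form in the right slots. Its coefficients are

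$$\frac{x_ix_j-\theta}{d\theta}\bigl(Z_b(i)+Z_b(j)\bigr)=O(\log^2n/\delta^2)=o(\sigma/\log n).$$

To bound its conditional variance, define

$$\gamma_t(i,j)=(1-\theta x_ix_j)^2(1+\theta g_t(i)g_t(j)),\qquad \psi_t(i)=\frac1{nd\theta^2}\sum_{j\ne i}\gamma_t(i,j).$$

Then $\operatorname{Var}R_t(i)\le\psi_t(i)$. For regular nodes $\psi_t(i)\sim4/\lambda$, and for all nodes $\psi_t(i)=O(1/\lambda)$. The conditional variance of $Q_I$ is at most

$$\sum_i\sum_b\psi_{c+h+b}(i)Z_b(i)^2+\frac1{nd\theta^2}\sum_b\sum_{i,j}\gamma_{c+h+b}(i,j)Z_b(i)Z_b(j). \tag{16}$$

The first term has expectation at most

$$(1+o(1))\,n(4/\lambda)^2\sum_{a,b}K(a,b)^2=(4+o(1))\sigma^2.$$

Its $i$th summand depends only on slots containing $i$. Set that summand to zero if $i$ violates the degree bound. It is then $O(\log^4n/\delta^3)$, which is polynomially smaller than $\sigma^2$. By (7), the first term is at most $(4+o(1))\sigma^2$ w.o.p.

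For the second term, $\gamma_t$ is a linear combination, with bounded coefficients, of the four matrices $qq^\top$ with $q\in\{\mathbf 1,x,g_t,\eta_t\}$. By (5), w.o.p.

$$\Bigl|\sum_iq_iZ_b(i)\Bigr|=O\Bigl(\frac{\sqrt{n\delta}\log n}{w\delta}\Bigr).$$

So the second term is $O(\log^2n/\delta^2)=o(\sigma^2)$. Bernstein's inequality, conditional on the left networks, now proves (15).

*The remaining errors.* Consider a centered linear form in the left and right slots with coefficients $O(1/\delta)$. By (5), w.o.p. it is

$$O(\sqrt{n/\delta}\log n)=o(\sigma). \tag{17}$$

Use a bar for an average with weights $K$. On each side, $m_t^\pm$ varies by $O(vw/n)$. The bracket defining $\hat m_{left}^\pm$ therefore has expectation

$$(\bar m_{left}^\pm)^2+O\bigl((vw/n)^2+1/n\bigr).$$

Its centered part, multiplied by $n$, is covered by (17). Using (10), w.o.p. $\hat M_{left}^\pm=\bar M_{left}^\pm+o(vw/n)$. The same holds on the right.

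Let $P^\pm(a,b)=\sum_{i\in V_\pm}g_{c-a}(i)g_{c+h+b}(i)$. By (2) and the independence of the two sides,

$$\mathbb EU^\pm=\sum_{a,b}K(a,b)M_{c-a}^\pm M_{c+h+b}^\pm P^\pm(a,b)+O(1).$$

The factors $M_{c-a}^\pm$, $M_{c+h+b}^\pm$ and $P^\pm/n$ are bounded, and each varies by $O(vw/n)$. Expand them around their averages. The first-order terms average to zero, so

$$\mathbb EU^\pm=\bar M_{left}^\pm\bar M_{right}^\pm\bar P^\pm+O\bigl((vw)^2/n+1\bigr).$$

Moreover, $U^\pm-\mathbb EU^\pm$ equals $Q_{V_\pm}$ plus a linear form covered by (17). By (15), $|Q_{V_\pm}|\le2\sigma\log n$ w.o.p. The denominators in $\hat D_c$ are $1+O(1/\log n)$, so dividing by them changes $Q_{V_\pm}$ by $O(\sigma)=o(vw)$. Since $\bar P^++\bar P^-=n-2\bar D_c$, w.o.p.

$$\hat D_c=\bar D_c-\tfrac12Q_{\{1,\dots,n\}}+o(vw). \tag{18}$$

Under $H_{smooth}$, equations (14), (15) and (18) bound the rejection probability at one candidate by $e^{-((1+\epsilon)^2-o(1))L}$. There are $O(T/h)\le e^{(1+o(1))L}$ candidates, so the type I error tends to zero. Under the alternative, missing the jump requires $|Q_{\{1,\dots,n\}}|\ge2(\epsilon-o(1))\sigma\sqrt{2L}$. By (15), this has probability tending to zero. □

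### Proof of Theorem 3.2

**Part 1: Lower bound.** Let $\ell=\lceil(1-\epsilon)r^*\log n/d\rceil$ and $\tau=\lfloor T/2\rfloor$. Under the null, the membership is always $g$. Under the alternative, choose $2v\ell$ distinct nodes at random. For each $a=1,\dots,\ell$, let $v$ of them be away during $(\tau-a,\tau]$, and another $v$ during $(\tau,\tau+a]$. There are $2v\ell\ge(1-\epsilon)s^*$ switches at step $\tau$ and at most $v$ at every other step.

Insert these $2v\ell$ absences one at a time. Condition on the nodes already chosen, and take the resulting product law as the base measure. The next node is uniform among the $m\ge n/2$ remaining nodes. Its insertion has likelihood ratio $m^{-1}\sum_i\Lambda_i$, where $\Lambda_i$ has mean one and depends only on slots containing $i$.

Let $u$ attain the maximum defining $r^*$. If a slot changes its edge probability from $p_0$ to $p_1$, the $(1+u)$th moment of its likelihood ratio is

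$$1+p_1^{1+u}p_0^{-u}-(1+u)p_1+up_0+O(d^2/n^2).$$

In each network where $i$ is away, $(1+o(1))n/2$ slots change in each direction. Multiplying over the slots gives

$$\mathbb E\Lambda_i^{1+u}\le Z,\qquad Z=\exp\{(1+o(1))\ell d\chi(u)\}.$$

Truncate each $\Lambda_i$ at $B=(mZ)^{1/(1+u)}$. The discarded part has mean at most $B^{-u}Z$. The retained part has second moment at most $B^{1-u}Z$. By (6),

$$\mathbb E\Bigl|\frac1m\sum_i\Lambda_i-1\Bigr|\le2B^{-u}Z+\sqrt{2B^{1-u}Z/m}\le\frac{4B}m.$$

By convexity and the triangle inequality, the total variation distance between the null and the alternative is

$$O\bigl(v\ell\,(nZ)^{1/(1+u)}/n\bigr)=n^{\{(1+u)\alpha-u+(1-\epsilon)r^*\chi(u)\}/(1+u)+o(1)}.$$

The expression in braces equals $-\epsilon r^*\chi(u)<0$. This proves the lower bound.

**Part 2: Upper bound.** We now use the parameters of the screening test. They satisfy $\ell d\sim r\log n$, $h=o(\ell)$ and $hd\ge r$.

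*Flagging probabilities.* Let $I(k;m)=k\log(k/m)-k+m$. Consider a sum of independent Bernoulli variables with mean $m$. Chernoff's inequality bounds its lower tail at $k\le m$, and its upper tail at $k\ge m$, by $e^{-I(k;m)}$. Direct calculation gives

$$I_1:=I\bigl(k_1;\tfrac{1-\theta}2\bigr)+I\bigl(k_2;\tfrac{1+\theta}2\bigr)=u\chi'(u)-\chi(u),$$

$$I_0:=I\bigl(k_1;\tfrac{1+\theta}2\bigr)+I\bigl(k_2;\tfrac{1-\theta}2\bigr)=I_1+\chi'(u)>I_1.$$

Chernoff's inequality and Stirling's formula give $\pi_\pm=n^{-rI_1+o(1)}$.

Since $r>r^*$, the function $f$ is positive on $[0,1]$. Its minimizer satisfies $f'(u)(u'-u)\ge0$ for every $u'\in[0,1]$. Therefore

$$e_1:=\alpha-rI_1=f(u)-uf'(u)>0,$$

$$e_2:=2e_1-(1-rI_0)=f(u)+(1-u)f'(u)>0.$$

Fix one of the four groups $G$. Write $\pi$ for the corresponding $\pi_\pm$, and let $\mu=v\ell\pi=n^{e_1+o(1)}$. Three facts hold for nodes in its reference class.

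1. Every node is flagged with probability at most $\pi$. This follows because all edge probabilities lie between $d(1-\theta)/n$ and $d(1+\theta)/n$.
2. A regular node is flagged with probability at most $n^{-rI_0+o(1)}$, by Chernoff's inequality.
3. A node with $\eta_t(i)=-1$ throughout the screening window is flagged with probability $(1-o(1))\pi$. Its slots to regular nodes have exactly the probabilities used to define $\pi$. The other slots change the law by at most $n^{\alpha-1+o(1)}$ in total variation. This is $o(\pi)$, since $rI_1<\alpha<1-\alpha$.

By (7) and the first two facts, w.o.p.

$$|G|\le n^{1-rI_0+o(1)}+n^{e_1+o(1)}.$$

Since $I_0>I_1$ and $e_1,e_2>0$, every term in the remainder of (11) is $o(\mu)$.

*The null.* At most $2hv$ nodes switch inside the inner window. By the first fact and (7), w.o.p. only $o(\mu)$ of them belong to $G$. All other nodes have $z_i=0$. Thus $F_c(G)=o(\mu)$ w.o.p., simultaneously for all candidates and groups.

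*The alternative.* Take $c=\tau$. At most $2(h+\ell)v$ of the nodes that switch at $\tau$ have another switch within the three windows. The number that do not is at least

$$(1+\epsilon)s^*-2(h+\ell)v=(\epsilon-o(1))r^*N\log n\ge\epsilon v\ell/2.$$

Each such node has $\eta_t(i)=-1$ throughout one side of $\tau$ and $\eta_t(i)=1$ throughout the other. At least $\epsilon v\ell/8$ of them share a reference class and the side on which $\eta_t(i)=-1$. Suppose this is the right side. The left side is treated in the same way with time reversed. Let $G$ be the corresponding group. By the third fact and (7), w.o.p. it contains at least $(\epsilon/8-o(1))\mu$ nodes with $z_i=2$.

It remains to control negative contributions. As under the null, only $o(\mu)$ members of $G$ switch inside the inner window at a step other than $\tau$. Any other node with $z_i<0$ switches from $\eta=-1$ to $\eta=1$ at $\tau$.

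Let $\zeta=\epsilon/32$. At most $(\zeta+o(1))v\ell$ of these nodes switch again by time $c+h+\lceil\zeta\ell\rceil$. By the first fact and (7), w.o.p. at most $(\zeta+o(1))\mu$ of those belong to $G$.

Each remaining one agrees with the reference during the first $\lceil\zeta\ell\rceil$ screening networks. Its expected number of edges to its own class is therefore at least

$$(1+o(1))\,\ell d\Bigl(\frac{1-\theta}2+\zeta\theta\Bigr).$$

The function $I(k_1;m)$ is strictly increasing for $m\ge k_1$. So its flagging probability is at most $\pi n^{-c_1}$, for a constant $c_1>0$. There are at most $J\le n^{\alpha+o(1)}$ such nodes, and w.o.p. only $o(\mu)$ of them belong to $G$.

By (11), w.o.p.

$$F_\tau(G)\ge\bigl(2\epsilon/8-2\zeta-o(1)\bigr)\mu>\epsilon\mu/8,$$

so the test rejects. □

### Proof of Theorem 3.3

**Part 1: Lower bound.** If $s\le v$, the hypotheses overlap and the risk is one. We may therefore assume $v<s=o(N^{2/3})$, which implies $d\to0$.

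Let $\ell=\lfloor c_2/d\rfloor$, where $c_2=1/(32\kappa^2)$, and let $w=\lceil4s/v\rceil$. Then $w/\ell\asymp wd\asymp s/N\to0$. Fix $m=\lfloor v\ell/2\rfloor\asymp N$ nodes and put $\tau=\lfloor T/2\rfloor$.

Under the null prior, each of these nodes switches once, at an independent uniform step in $\{\tau,\dots,\tau+\ell-1\}$. Under the alternative prior, every switch drawn in the first $w$ of these steps is moved to $\tau$. Since $v\ge\log^2n$, the priors satisfy their hypotheses w.o.p. No node switches twice.

Only slots that touch these $m$ nodes during $(\tau,\tau+\ell]$ carry information. Reveal which of them are eligible, with $\omega=2$. A component with no slot in $(\tau,\tau+w]$ has the same law under both priors.

Any other component with $k$ slots has at most $k+1$ nodes. Their switching times can be coupled to agree except with probability $(k+1)w/\ell$. By (8), its chi-square divergence is at most $(k+1)^2\kappa^{2k}(w/\ell)^2$. By (9), the expected number of these components is at most

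$$mnw\,(8n\ell)^{k-1}(2d/n)^k=2mwd\,(16\ell d)^{k-1}.$$

The Kullback–Leibler divergence is additive over components and is bounded by the chi-square divergence. Its total is thus at most

$$2mwd\Bigl(\frac w\ell\Bigr)^2\sum_{k\ge1}(k+1)^2\kappa^{2k}(16c_2)^{k-1}=O(s^3/N^2)\to0.$$

Pinsker's inequality completes the lower bound.

**Part 2: Upper bound.** It suffices to take $s=s_0\log^2n$. Let $h=\lfloor s/(10v)\rfloor$. For each integer $c\in[T/4,3T/4]$, compute references $x$ and $x'$ from the $2W$ networks just before and just after $(c-h,c+h]$. Choose their signs so that $\langle x,x'\rangle\ge0$, and let $G=\{i:x_i\ne x_i'\}$. In addition to the coarse check, reject if $|F_c(G)|>s$, with the scores computed from $x$.

By Lemma 2.1(a), w.o.p. $|G|=O(N\log^2n+s)=o(n)$. Also $hd\asymp s/N$ and $s^3\ge N^2\log^6n$. Hence the remainder in (11) is $o(s+J)$.

Under the null, at most $2hv\le s/5$ nodes have $z_i\ne0$. So w.o.p. $|F_c(G)|\le(2/5+o(1))s$ for every $c$.

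Under the alternative, take $c=\tau$. The windows span $2h+4W=o(\log^3n/d)$ networks, so a node that switches at $\tau$ has no other switch in them. By Lemma 2.1(a), w.o.p. all $J$ such nodes belong to $G$ and have $z_i=2$. Therefore

$$F_\tau(G)\ge(2-o(1))J-(2/5+o(1))s>s,$$

and the test rejects. □
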